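# Decomposing a Sequence into Independent Processes That Share Their Events

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several independent processes write into one sequence in random order, and all of them may use the same events. We ask whether the sequence determines the processes when no model is assumed for them. We first show that it can fail to do so. We then prove that it does whenever the processes are ergodic and each has a spectral line or, more generally, a singular part in its spectrum. Their number, their rates and their complete distributions are determined, even over two letters. Processes with a spectral line form an open and dense set among all ergodic processes, and for them we give a parameter-free algorithm that converges almost surely from one sequence. Two further theorems treat processes that never repeat an event immediately, and arbitrary stationary processes observed at two different rate vectors.

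**General Terms:** Theory

**Keywords:** Independent component decomposition, deinterleaving, identifiability, ergodic processes, shuffle product

## 1. INTRODUCTION

An event log usually merges the output of several machines, users or programs. Lam, Kiseleva, Pechenizkiy and Calders [1] model it as a random mixture of independent stationary processes and separate these by compression. Their method partitions the alphabet, so every event must belong to a single process. They leave the case of shared events open.

To see what changes, consider two processes that produce

$$S_1=ababab\cdots,\qquad S_2=aabaab\cdots$$

If a coin selects them in the order $122112212112$, we observe $aaabababaabb$. No partition of the alphabet helps. The owner of each occurrence cannot be recovered either, because exchanging the first two selections gives the same sequence. What we can hope to learn is that there are two processes, how often each is selected, and what each does.

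The question is therefore whether a random mixture determines its components. This comes before any choice of method, since two decompositions of one distribution have the same likelihood and the same ideal code length. We obtain the following answers.

- In general it does not. An ergodic binary process can have two different decompositions with the maximum number of components (Theorem 1).
- **Main result.** If the components are ergodic and each has a singular part in its spectrum, the mixture determines their number, rates and distributions (Theorem 3). They may have infinite memory, positive entropy, equal rates and equal spectra. They remain determined in the presence of memoryless noise and of arbitrary slower ergodic processes.
- If the components have spectral lines, one algorithm recovers them almost surely without being told anything about them (Theorem 6).
- A mixture of stationary processes without immediate repetitions has a unique maximum decomposition (Theorem 4).
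- Two mixtures with generic unknown rates determine any non-memoryless stationary processes up to memoryless noise (Theorem 5).

## 2. RELATED WORKS

Decomposition over disjoint alphabets was introduced by Mannila and Rusakov [2] and connected to compression in [1]. Batu, Guha and Kannan [3] infer interleaved first-order Markov chains, with an extra condition on the chains when their states overlap. Seroussi, Szpankowski and Weinberger [4] prove uniqueness and strong consistency for finite-memory processes. They allow a switch with memory but require disjoint alphabets, as does the renewal model of [5]. For shared alphabets, [6, 7, 8] fit Markov or hidden Markov models. We know of no earlier identifiability theorem for shared alphabets that does without a finite-state model.

Ryabko [9] clusters arbitrary ergodic time series into independent groups. There the series are observed separately and the number of groups is given.

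Our main theorem plays the role that Comon's theorem [10] plays in linear independent component analysis. A singular spectrum takes the place of non-Gaussianity. Theorem 5 borrows the idea that changing the strengths of the sources helps to separate them [11].

The shuffle algebra is classical [12], and Lemma 1 is a known fact about it. Uniqueness for shuffles of finite words is due to Berstel and Boasson [13]. Two techniques come from the arithmetic of probability laws [14]: reading factors from the zeros of entire functions, and producing ambiguity by regrouping factors that are not positive.

## 3. PROBLEM DEFINITION

Let $\Sigma$ be a finite alphabet with at least two letters, and let $\varepsilon$ be the empty word. A *source* is a shift-invariant probability measure $P$ on $\Sigma^{\mathbb Z}$. We identify it with its word probabilities, that is, with a function $P\ge0$ satisfying
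$$P(\varepsilon)=1,\qquad \sum_aP(wa)=\sum_aP(aw)=P(w).$$
The *ergodic* sources are the extreme points of the set of sources. Equivalently, $\sum_{|y|=j}P(uyv)$ has Cesàro limit $P(u)P(v)$ for all words $u,v$. A source is *memoryless* if it is i.i.d.

A *series* is any function from words to $\mathbb C$. Write $w_K$ for the subsequence of $w$ at the set of positions $K$, and define
$$(F*G)(w)=\sum_{K}F(w_K)\,G(w_{K^c}),\qquad F^{(z)}(w)=z^{|w|}F(w).$$
With the shuffle product $*$, the series form a commutative ring $\mathcal R$. The map $F\mapsto F^{(z)}$ is a ring homomorphism.

Take independent sources $P_1,\dots,P_k$ and *rates* $\alpha_i>0$ with sum 1. At each step, independently select source $i$ with probability $\alpha_i$ and output its next unused letter. Summing over the selections shows that the resulting *mixture* is the source
$$P=P_1^{(\alpha_1)}*\cdots*P_k^{(\alpha_k)}.\tag{1}$$

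**DEFINITION 1 (INDEPENDENT DECOMPOSITION).** *A decomposition of $P$ is a finite list of sources and rates satisfying (1), taken up to order. It is maximum if no decomposition of $P$ is longer.*

For disjoint alphabets this is the definition in [1].

**DEFINITION 2 (SEQUENCE DECOMPOSITION).** *Given a growing sample from (1), recover $k$, the rates and all word probabilities of the components in the limit.*

For a word $u=a_1\cdots a_m$, define the power series
$$F[u](t_1,\dots,t_m)=\sum_{n_1,\dots,n_m\ge0}F(a_1^{n_1}\cdots a_m^{n_m})\prod_j\frac{t_j^{n_j}}{n_j!}.$$
Its coefficient of $\prod_{j\in K}t_j$ is $F(u_K)$. If $P$ is a source, then $P^{(\lambda)}[u]$ is entire and bounded in modulus by $\exp(|\lambda|\sum|t_j|)$.

**LEMMA 1.** *We have $(F*G)[u]=F[u]\,G[u]$, and $\mathcal R$ is an integral domain.*

PROOF. The identity holds because there are $\binom{n_j}{l}$ ways to choose $l$ positions in the block $a_j^{n_j}$. If $F(u)\ne0$ and $G(v)\neq0$, then $F[uv]$ and $G[uv]$ are nonzero power series. Hence $F*G\ne0$. □

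So a component common to two decompositions can be cancelled. This does not make decompositions unique.

**THEOREM 1 (AMBIGUOUS).** *There is an ergodic source on $\{a,b\}$ with two maximum decompositions, one with rates $(16/23,7/23)$ and one with rates $(15/23,8/23)$.*

PROOF. Let $A$ be the source $\cdots abab\cdots$ with uniform phase. In the cube $\{0,1\}^m$, let $a$ change a 0 to a 1 and let $b$ change a 1 to a 0. Give a change in coordinate $j$ the weight $r_j\in\mathbb C$, and multiply weights along paths. Then $(A^{(r_1)}*\cdots*A^{(r_m)})(w)$ is $2^{-m}$ times the total weight of the paths labelled $w$.

The one-step weight matrix is diagonalized by the characters of the cube. Its eigenvalues are $\pm r_1\pm\cdots\pm r_m$, and the constant vector is a left and right eigenvector for $\sum r_j$.

Put $D=A^{(2+3i)}*A^{(2-3i)}$. Then
$$D(bbabaa)=\tfrac14\cdot26\cdot(-10)\cdot26<0.$$
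We claim that nevertheless $D*A^{(\rho)}\ge0$ for $\rho\in\{7/2,4\}$.

Let $r=(2+3i,\,2-3i,\,\rho)^T$. Index a vertex of level 1 by its single 1, and a vertex of level 2 by its single 0. Steps between levels 0 and 1, or 2 and 3, have weight vector $r$. Steps between levels 1 and 2 have the matrix $B$ with zero diagonal and $B_{ij}=r_l$ for $\{i,j,l\}=\{1,2,3\}$.

Fix a word and a starting level, and cut the paths at levels 0 and 3. Their total weight is zero or a product of numbers $v^TB^nv'$ with $v,v'\in\{\mathbf 1,r\}$. By Cayley–Hamilton, $B^3=(\rho^2-10)B+26\rho I$. Both coefficients are positive, so it suffices to check $n\le2$:

| | $n=0$ | $n=1$ | $n=2$ |
|---|---|---|---|
| $\mathbf 1^TB^n\mathbf 1$ | $3$ | $8+2\rho$ | $2\rho^2+8\rho+6$ |
| $\mathbf 1^TB^nr$ | $4+\rho$ | $26+8\rho$ | $8\rho^2-20\rho+104$ |
| $r^TB^nr$ | $\rho^2-10$ | $78\rho$ | $676-40\rho^2$ |

All entries are positive. Together with the eigenvector property, this gives $D*A^{(\rho)}=R_\rho^{(4+\rho)}$ for a source $R_\rho$. Define $P$ by
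$$P^{(23/2)}=R_4^{(8)}*A^{(7/2)}=R_{7/2}^{(15/2)}*A^{(4)}.$$
On the four-dimensional cube, the eigenvalue $23/2$ is simple and no eigenvalue has larger modulus. The Cesàro criterion shows that $P$ is ergodic.

It remains to exclude three components, since a longer list can be merged into three. Words of positive probability under $P$ satisfy $\big||w|_a-|w|_b\big|\le4$. The same holds for each component $Q$, which forces $Q(a)=Q(b)=1/2$.

Let $e(Q)\geq 1$ be the maximum of $|w|_a-|w|_b$ over words with $Q(w)>0$. This quantity adds under mixing, so two of the three components have $e=1$. For these, $Q(aa)=0$. Since $Q(a)-Q(aa)=Q(ab)=Q(b)-Q(bb)$, also $Q(bb)=0$, and so $Q=A$.

Thus $P^{(23/2)}=A^{(\theta)}*A^{(\theta')}*F$ with $\theta,\theta'>0$ and $F\ge0$. As $A^{(\theta)}[a](t)=1+\theta t/2$, comparing real zeros gives $\{\theta,\theta'\}=\{7/2,4\}$. Cancellation gives $F=D$, a contradiction. □

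## 4. SEQUENCE OPERATORS

For a source $P$, let $U$ be the unitary operator on $L^2(P)$ given by composition with the left shift. Let $1_w$ be the indicator that $w$ occurs starting at position 0. Define
$$M_af=1_a\cdot Uf,\qquad M_w=M_{w_1}\cdots M_{w_n}=1_wU^{n}.$$
Then $\sum_aM_a=U$ and $P(w)=\langle M_w1,1\rangle$.

Given sources $P_i$ and numbers $\lambda_i$, put $\mathbf M_a=\sum_i\lambda_iM_{a,i}$ on $\bigotimes_iL^2(P_i)$, where $M_{a,i}$ acts on the $i$-th factor. Expanding the product $\mathbf M_w$ gives
$$\langle\mathbf M_w\otimes_iv_i,\ \otimes_iv_i'\rangle=(F_1*\cdots*F_k)(w),\qquad F_i(w)=\lambda_i^{|w|}\langle M_wv_i,v_i'\rangle.\tag{2}$$

**LEMMA 2.** *A mixture is ergodic if and only if all its components are.*

PROOF. Suppose the components are ergodic. By strict convexity, a vector fixed by the contraction $\mathbf U=\sum\alpha_iU_i$ is fixed by every $U_i$, so it is constant. By (2),
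$$\sum_{|y|=j}P(uyv)=\langle\mathbf M_u\mathbf U^j\mathbf M_v1,1\rangle.$$
The mean ergodic theorem now gives the Cesàro criterion.

Conversely, let $P$ be ergodic and let $P_1=\frac12(Q+Q')$ for sources $Q,Q'$. Replacing $P_1$ by $Q$ or by $Q'$ gives two mixtures with average $P$. Both equal $P$, and cancellation gives $Q=Q'$. □

A *commutator* is a letter, or an expression $LL'-L'L$ where $L,L'$ are commutators. It is an integer combination $L=\sum_{|w|=d}L_ww$ of words of one length. Put $\phi_L=\sum L_w1_w$ and $M_L=\sum L_wM_w=\phi_LU^d$. Operators on different factors commute, so by induction
$$\sum_wL_w\mathbf M_w=\sum_i\lambda_i^dM_{L,i}.\tag{3}$$
The *spectral measure* $\sigma_L$ on the unit circle is defined by $\int z^n\,d\sigma_L=\langle U^n\phi_L,\phi_L\rangle$ for $n\in\mathbb Z$. For a letter $a$, it is the usual power spectrum of the occurrences of $a$.

**DEFINITION 3 (SINGULAR SOURCE).** *A source is singular if some $\sigma_L$ gives positive mass to a Lebesgue-null set not containing 1. It has a spectral line if $\sigma_a(\{\zeta\})>0$ for some letter $a$ and some $\zeta\ne1$.*

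**EXAMPLE 1.** *Nonconstant periodic sources and Sturmian sources have spectral lines. So does any source whose letter probabilities vary with a hidden periodic phase, however noisy it is. The five cyclic processes of the Parallel dataset in [1] keep their lines under any identification of event names that leaves each process two distinct events. The Thue–Morse source is singular, although its letters have no line. Memoryless sources and irreducible aperiodic Markov chains are not singular.*

By the spectral theorem,
$$\sigma_a(\{\zeta\})^{1/2}=\lim_m\Big\|\frac1m\sum_{j<m}\bar\zeta^{\,j}U^j1_a\Big\|=\inf_m\Big\|\frac1m\sum_{j<m}\bar\zeta^{\,j}U^j1_a\Big\|.\tag{4}$$
Ornstein's distance $\bar d(P,Q)$ is the least probability of disagreement at position 0 over stationary couplings of $P$ and $Q$.

**PROPOSITION 1.** *Sources with a spectral line are $\bar d$-open and $\bar d$-dense among ergodic sources.*

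PROOF. The quantity (4) changes by at most $\bar d(P,Q)^{1/2}$ between $P$ and $Q$. This proves openness.

Suppose $P$ has no line, and choose $a$ with $P(a)<1$. Take an ergodic coupling of $P$ with a cyclic phase modulo $q\ge2$, and overwrite the letters at phase 0 by $a$. The result is ergodic and lies within $1/q$ of $P$.

Since $\sigma_a$ has no atom outside 1, the original frequency of $a$ in each residue class tends to $P(a)$ in $L^2$. For $\zeta=e^{2\pi i/q}$, the quantity (4) therefore changes from 0 to $(1-P(a))/q$. □

## 5. UNIQUENESS OF INDEPENDENT DECOMPOSITIONS

Subsection 5.1 proves the main result. Subsections 5.2 and 5.3 make no spectral assumption.

### 5.1 Analysis under a singular spectrum

The plan is to perturb the fastest sources in the singular part of their spectrum, and to show that an identity between two mixtures survives the perturbation. It then becomes an identity between polynomials in two variables, in which a fastest singular source is one irreducible factor. We begin with a known local form of the F. and M. Riesz theorem.

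**LEMMA 3.** *Let $\mu$ be a finite complex measure on the unit circle. Suppose that $c(s)=\int(s-z)^{-1}d\mu(z)$, defined for $|s|>1$, extends analytically across an open arc $J$. Then $\mu$ is absolutely continuous on $J$.*

PROOF. Write $\mu=\mu_-+\mu_+$ as distributions, where $\mu_-$ contains the nonpositive frequencies. The distribution $\mu_-$ is the boundary value of $s\,c(s)$, so it is smooth on $J$.

Let $\chi$ be smooth with compact support in $J$. Then $\chi\mu_-$ is smooth. The Fourier coefficients of $\mu_+$ are bounded and vanish at negative frequencies, so those of $\chi\mu_+$ decay rapidly at negative frequencies. Hence $\chi\mu$ differs by a continuous density from a measure whose negative Fourier coefficients all vanish. Such a measure is absolutely continuous by the F. and M. Riesz theorem [15]. □

Let $I=I_+\sqcup I_-$ be a finite index set. For each $i\in I$, take a Hilbert space $H_i$ with a unit vector $1$, a unitary $V_i$ fixing $1$, a bounded operator $B_i$, and a number $\lambda_i\in(0,1]$. Put
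$$W=\bigotimes_{i\in I_+}H_i\ \oplus\ \bigotimes_{i\in I_-}H_i,\qquad \Omega(v)=\bigotimes_{i\in I_+}v_i\ \oplus\ \bigotimes_{i\in I_-}v_i.$$
An operator on $H_i$ acts on its own factor, and as zero on the other summand.

Let $\lambda_*$ be the largest $\lambda_i$ below 1, or 0 if there is none. For $\zeta\ne1$ on the unit circle, define
$$\gamma=\tfrac13(1-\lambda_*)(1-\operatorname{Re}\zeta),\qquad J_\zeta=\{z:|z|=1,\ \operatorname{Re}(\bar\zeta z)>1-\gamma\}.$$
This open arc contains $\zeta$ but not 1, and $J_{\bar\zeta}$ is its complex conjugate.

**LEMMA 4.** *Let $X\subset W$ be a closed subspace that contains $\Omega(1)$ and is invariant under $\mathbf V=\sum\lambda_iV_i$ and $\mathbf B=\sum B_i$. Let $h$ be a bounded Borel function vanishing outside a Lebesgue-null subset of $J_\zeta$. Put $\psi_i=h(V_i)B_i1$ if $\lambda_i=1$, and $\psi_i=0$ otherwise. Then $\Omega(1+x\psi)\in X$ for every scalar $x$.*

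PROOF. Let $\Psi_p$ be the coefficient of $x^p$ in $\Omega(1+x\psi)$. It is a sum of tensors $\psi_S$, one for each choice of a summand and a set $S$ of $p$ of its indices with $\lambda_i=1$. The tensor $\psi_S$ has $\psi_i$ at the indices in $S$ and $1$ elsewhere.

We have $\Psi_0\in X$. Assume $\Psi_p\in X$ and let $\eta\perp X$. For every complex $t$,
$$0=e^t\langle e^{t\mathbf V}\mathbf Be^{-t\mathbf V}\Psi_p,\eta\rangle=\sum_{S,i}e^t\langle e^{t\lambda_iV_i}B_ie^{-t\lambda_iV_i}\psi_S,\eta\rangle,$$
where $i$ ranges over the summand of $\psi_S$. Set $t=\tau\bar\zeta$ with $\tau\ge0$. There are three kinds of terms.

- If $i\notin S$ and $\lambda_i=1$, the term equals $\langle e^{tV_i}B_i\psi_S,\eta\rangle$. By the spectral theorem, there is a finite complex measure $\mu$ with $\int g\,d\mu=\sum\langle g(V_i)B_i\psi_S,\eta\rangle$ for all bounded Borel $g$, the sum being over these terms.
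- If $\lambda_i<1$, the term is $O\big(e^{\tau(\lambda_i+(1-\lambda_i)\operatorname{Re}\zeta)}\big)$.
- If $i\in S$, then $\|e^{-tV_i}\psi_i\|\le e^{-\tau(1-\gamma)}\|\psi_i\|$, because $h$ vanishes outside $J_\zeta$. Also $\|e^{tV_i}\|\le e^\tau$. The term is therefore $O\big(e^{\tau(\operatorname{Re}\zeta+\gamma)}\big)$.

By the choice of $\gamma$, the last two exponents are at most $\tau(1-2\gamma)$. Consequently
$$f(\tau):=\int e^{\tau\bar\zeta z}\,d\mu(z)=O\big(e^{(1-2\gamma)\tau}\big).$$
For $\operatorname{Re}(\bar\zeta s)>1$, Fubini's theorem gives
$$\int\frac{d\mu(z)}{s-z}=\bar\zeta\int_0^\infty e^{-\tau\bar\zeta s}f(\tau)\,d\tau.$$
The right side is analytic in the half-plane $\operatorname{Re}(\bar\zeta s)>1-2\gamma$. This half-plane contains $J_\zeta$ and meets $\{|s|>1\}$ in a connected set. By Lemma 3, $\mu$ is absolutely continuous on $J_\zeta$. Hence
$$0=\int h\,d\mu=(p+1)\langle\Psi_{p+1},\eta\rangle.$$
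As $\eta\perp X$ was arbitrary, $\Psi_{p+1}\in X$. □

The next lemma uses two facts about a nonzero entire function $g$ of exponential type [16].

- *Pólya's theorem.* There is a unique nonempty compact convex set $\Lambda$ such that $\limsup_{\rho\to\infty}\rho^{-1}\log|g(\rho e^{i\theta})|=\max_{p\in\Lambda}\operatorname{Re}(pe^{i\theta})$ for all $\theta$. The type of $g$ is $\max_{p\in\Lambda}|p|$.
- *Phragmén–Lindelöf.* If $g$ has type zero and is bounded on the sides of a sector of opening at most $\pi$, it is bounded in the sector.

**LEMMA 5.** *Let $P,Q$ be ergodic, and let $|z|=1$, $z\ne1$. If $P^{(z)}*Q=Q^{(z)}*P$, then $P=Q$.*

PROOF. Put $M_a(s)=e^{sU}M_ae^{-sU}$. For $w=a_1\cdots a_r$ and $s\in\mathbb C^r$, let
$$m_P(w;s)=\langle M_{a_1}(s_1)\cdots M_{a_r}(s_r)1,1\rangle_{L^2(P)}.$$
Since $m_P(w;0)=P(w)$, it suffices to prove $m_P=m_Q$. We use induction on $r$.

By (2), the operators $zM_a\otimes1+1\otimes M_a$ represent $P^{(z)}*Q$. Conjugating them by the exponential of $s$ times their sum gives $zM_a(zs)\otimes1+1\otimes M_a(s)$. Expanding the exponentials shows that
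$$\sum_Kz^{|K|}\,m_P(w_K;zs_K)\,m_Q(w_{K^c};s_{K^c})$$
depends only on the series $P^{(z)}*Q$. This sum is therefore unchanged when $P$ and $Q$ are exchanged.

By the induction hypothesis, all terms except those with $K$ empty or full cancel. Writing $\Delta(s)=m_P(w;s)-m_Q(w;s)$, we obtain
$$z^r\Delta(zs)=\Delta(s).\tag{5}$$
For $r=1$, $\Delta$ is constant, so it is zero.

For $r\ge2$, fix real $s_1<\dots<s_r$. Put $c=s_r-s_1$ and $g(\tau)=\Delta(\tau s)$. We have
$$m_P(w;\tau s)=\langle M_{a_1}e^{\tau(s_2-s_1)(U-1)}M_{a_2}\cdots e^{\tau(s_r-s_{r-1})(U-1)}M_{a_r}1,1\rangle.$$
Hence $|g(\tau)|\le2e^{c(|\tau|-\operatorname{Re}\tau)}$. As $\tau\to+\infty$, the exponentials are contractions that converge strongly to the projection onto the constants, by ergodicity. Thus
$$g(\tau)\to\prod_jP(a_j)-\prod_jQ(a_j)=0.$$

Suppose $g\not\equiv0$. The growth bound gives $|p+c|\le c$, or equivalently $|p|^2\le-2c\operatorname{Re}p$, for all $p\in\Lambda$. By (5), $|g(z\tau)|=|g(\tau)|$, so $z\Lambda=\Lambda$. Apply the inequality to $z^jp$ and average over $j$. Since the averages of $z^j$ tend to zero, $p=0$. So $g$ has type zero.

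The function $g$ is bounded on every ray $z^j\mathbb R_+$, and finitely many of these rays cut the plane into sectors of opening at most $\pi$. Therefore $g$ is bounded, hence constant, hence zero. This contradiction shows that $\Delta$ vanishes on an open subset of $\mathbb R^r$. Being entire, it vanishes identically. □

**THEOREM 2 (FASTEST COMPONENT).** *Let $P_i$, $i\in I_+\sqcup I_-$, be ergodic sources and let $\lambda_i>0$. Suppose the shuffle products of the $P_i^{(\lambda_i)}$ over $I_+$ and over $I_-$ are equal. Let $1\in I_+$, and suppose that $P_1$ is singular and $\lambda_1\ge\lambda_i$ for all $i$. Then $P_j=P_1$ and $\lambda_j=\lambda_1$ for some $j\in I_-$.*

PROOF. Rescale so that $\lambda_1=1$. Let $L$ be a commutator of length $d$ that witnesses singularity. Write $\phi=\phi_L$, and let $\sigma_i$ be its spectral measure under $P_i$.

Countably many arcs $J_\zeta$ cover the circle without the point 1. So some $J_\zeta$ contains a Lebesgue-null Borel set $E$ with $\sigma_1(E)>0$. For bounded Borel functions $h,h'$ vanishing outside $E$, put
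$$\psi_i=h(U_i)\phi,\qquad\psi_i'=h'(U_i)\phi$$
if $\lambda_i=1$, and put $\psi_i=\psi_i'=0$ otherwise.

*Step 1: perturbing the identity.* Form $W$ from the spaces $H_i=L^2(P_i)$. Let $X$ be the closed span of the vectors $\mathbf M_w\Omega(1)$, and let $X'$ be that of the vectors $\mathbf M_w^*\Omega(1)$. Let $\Theta$ act as $+1$ on the first summand and as $-1$ on the second.

By (2), the hypothesis says that $\langle\mathbf M_w\Omega(1),\Theta\Omega(1)\rangle=0$ for every word $w$. As $\Theta$ commutes with all $\mathbf M_a$, it follows that
$$\langle\mathbf M_wv,\Theta v'\rangle=0\qquad(v\in X,\ v'\in X').\tag{6}$$

By (3), Lemma 4 applies to $X$ with $V_i=U_i$ and $B_i=\lambda_i^dM_{L,i}$. It gives $\Omega(1+x\psi)\in X$.

The lemma also applies to $X'$, with the adjoint operators, the point $\bar\zeta$ and the function $z\mapsto h'(\bar z)\bar z^{\,d}$. Since $M_L^*1=U^{-d}\phi$, it gives $\Omega(1+y\psi')\in X'$.

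For real $x,y$, define the series
$$\Pi_i(w)=\lambda_i^{|w|}\langle M_w(1+x\psi_i),\,1+y\psi_i'\rangle,$$
and write it as
$$\Pi_i=P_i^{(\lambda_i)}+xF_i+yG_i+xyC_i.$$
By (2) and (6),
$$\prod_{i\in I_+}\Pi_i=\prod_{i\in I_-}\Pi_i\quad\text{in }\mathcal R[x,y].\tag{7}$$

*Step 2: matching a factor.* Since $1\notin E$, we have $F_1(\varepsilon)=G_1(\varepsilon)=0$. Suppose that $C_1(\varepsilon)=\int h\overline{h'}\,d\sigma_1$ is nonzero. Then $P_1*C_1\ne F_1*G_1$. So $\Pi_1$ is not the product of a polynomial in $x$ and a polynomial in $y$, even over the field of fractions of $\mathcal R$. Having degree one in each variable, it is irreducible over that field.

By (7), $\Pi_1$ divides some $\Pi_j$ with $j\in I_-$. The polynomial $\Pi_j$ is nonzero and has degree at most one in each variable, so the two are proportional. This forces $\lambda_j=1$ and
$$C_1*P_j=C_j*P_1.\tag{8}$$

The index $j$ can be chosen independently of $(h,h')$. Indeed, these pairs form a real vector space. It is covered by the set $\{C_1(\varepsilon)=0\}$ and the finitely many solution sets of (8), all of which are defined by polynomial equations. A product of nonzero polynomial functions is nonzero, so one of these sets is the whole space. It is not the first, as $h=h'=1_E$ shows.

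*Step 3: identifying the source.* Fix a bounded Borel function $g$. Take $h(z)=z^sg(z)1_E(z)$ and $h'(z)=z^s1_E(z)$ for $s=0,1,2,\dots$ For $i\in\{1,j\}$,
$$C_i(w)=\int(U^{-s}1_w)\cdot U^{|w|}(g1_E)(U)\phi\cdot\overline{1_E(U)\phi}\ dP_i.$$
By the ergodic theorem and dominated convergence, the Cesàro limit in $s$ is $P_i(w)\int_Ez^{|w|}g\,d\sigma_i$. Averaging (8) therefore yields
$$\int_Eg(z)\,(P_1^{(z)}*P_j)(w)\,d\sigma_1(z)=\int_Eg(z)\,(P_j^{(z)}*P_1)(w)\,d\sigma_j(z)$$
for all $g$ and $w$.

The case $w=\varepsilon$ shows that $\sigma_1=\sigma_j$ on $E$. There are countably many words, so $P_1^{(z)}*P_j=P_j^{(z)}*P_1$ for $\sigma_1$-almost every $z\in E$. Lemma 5 gives $P_j=P_1$. □

**THEOREM 3 (UNIQUE DECOMPOSITION).**

1. *A mixture of singular ergodic sources has exactly one decomposition into singular sources.*
2. *That decomposition is strictly the finest among decompositions into arbitrary sources: with rates listed in decreasing order, every other decomposition has a lexicographically larger list.*
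3. *Let $\rho\ge0$. Suppose that in two decompositions of an ergodic source, every component of rate above $\rho$ is singular or memoryless. Then the two have the same singular components of rate above $\rho$, with the same rates and multiplicities.*

PROOF. By Lemma 2, all components involved are ergodic.

We start with part 3. A memoryless source $Q$ satisfies $Q^{(\alpha+\beta)}=Q^{(\alpha)}*Q^{(\beta)}$. We may therefore split all memoryless components until they are slower than every singular one.

As long as either side has a singular component of rate above $\rho$, a fastest component of the two sides together is singular. By Theorem 2 it occurs on both sides. Cancel it and repeat. This proves part 3, and the case $\rho=0$ proves part 1.

For part 2, let $\alpha_1\ge\alpha_2\ge\cdots$ be the rates of the singular sources, and let $\beta_1\ge\beta_2\ge\cdots$ be those of another decomposition. If $\beta_1>\alpha_1$, we are done. Otherwise Theorem 2 shows that $\beta_1=\alpha_1$ and that the two decompositions share a component of this rate. Cancel it and repeat. If a strict inequality never appears, the decompositions coincide, because both lists sum to 1. □

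In particular, a singular ergodic source cannot be decomposed. Theorem 1 shows that indecomposability alone would not have been a sufficient hypothesis.

### 5.2 Analysis without repeated events

Call a source *repetition-free* if $P(aa)=0$ for every letter $a$. Call it *connected* if it is not a mixture of two sources with disjoint alphabets, that is, if it cannot be split in the sense of [1]. Components of a repetition-free source are repetition-free. So every mixture of such sources is a mixture of connected ones.

**THEOREM 4 (NO REPETITIONS).** *Let $P$ be a mixture of connected repetition-free sources $P_1,\dots,P_k$. Every decomposition of $P$ is obtained by merging these components into groups. In particular, they form the unique maximum decomposition.*

PROOF. Choose words $u_1,u_2,\dots$, each a prefix of the next, such that $u_1$ contains all letters and every word is a subsequence of some $u_n$.

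Let $Q$ be connected and repetition-free. We claim that $Q[u_n]$ is irreducible over $\mathbb R$ for all large $n$. This polynomial has constant term 1 and degree at most one in each variable, so the factors of any factorization use disjoint sets of variables.

Suppose positions $j,j'$ carry the same letter $a$, with $Q(a)>0$. Setting all other variables to zero leaves $1+Q(a)(t_j+t_{j'})$, which is irreducible. So $t_j$ and $t_{j'}$ belong to the same factor. A factorization thus splits the alphabet into sets $C$ and $C^c$, with $\alpha=\sum_{a\in C}Q(a)\in(0,1)$.

If the claim fails, one such split occurs for infinitely many $n$. Write $w(C)$ for the subsequence of letters of $w$ that lie in $C$. Comparing coefficients gives
$$Q(w)=Q(w(C))\,Q(w(C^c))\quad\text{for every word }w.$$
Hence $Q=F*G$, where $F$ and $G$ are the restrictions of $Q$ to words over $C$ and over $C^c$.

For a word $w$ over $C$, the identity $Q(w)=\sum_aQ(wa)$ becomes $\sum_aF(wa)=\alpha F(w)$. The same holds on the left. So $F^{(1/\alpha)}$ is a source, and likewise $G^{(1/(1-\alpha))}$. This contradicts connectedness and proves the claim.

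Now let $(Q_j,\beta_j)$ be any decomposition of $P$. The power series $Q_j^{(\beta_j)}[u_n]$ have nonnegative coefficients and constant term 1. Their product is a polynomial, so each is a polynomial. For large $n$, unique factorization makes each the product of a group of the irreducible polynomials $P_i^{(\alpha_i)}[u_n]$. One grouping occurs for infinitely many $n$, and comparing coefficients finishes the proof. □

### 5.3 Analysis under two rate vectors

For $\nu\in\mathbb R^\Sigma$, put $Z_\nu(w)=\prod_j\nu(w_j)$. Then $Z_\nu*Z_{\nu'}=Z_{\nu+\nu'}$. Splitting $\nu$ into its positive and negative parts, an identity $Q^{(\beta')}=P^{(\beta)}*Z_\nu$ says that $P$ and $Q$ become equal after each is mixed with suitable memoryless noise.

**THEOREM 5 (TWO SEQUENCES).** *Let $P_1,\dots,P_k$ be sources, none memoryless, and let $\alpha$ be any rate vector. The following holds for every rate vector $\beta$ outside countably many hyperplanes of the form $\beta_i=c\beta_j$, $i\neq j$.*

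*Suppose sources $Q_1,\dots,Q_l$ with $l\le k$, mixed at rate vectors $\alpha'$ and $\beta'$, give the same two mixtures as the $P_i$ at $\alpha$ and $\beta$. Then $l=k$ and, after renumbering,*
$$Q_i^{(\beta_i')}=P_i^{(\beta_i)}*Z_{\nu_i},\qquad\sum_i\nu_i=0.$$
*If runs of equal letters have bounded length in every $P_i$, then $Q_i=P_i$ and $\beta'=\beta$.*

PROOF. A *probe* is a word $u$ with a rational vector $t\in\mathbb Q^{|u|}$. It assigns to a series $F$ the function $z\mapsto F[u](zt)$. For the series considered here, this function is entire, has exponential type and equals 1 at 0.

By Hadamard's theorem [16], two such functions with the same zeros and multiplicities differ by a factor $e^{cz}$, where $c$ is the difference of their derivatives at 0. Thus, if $F$ and $G$ have the same zeros under every probe, then $F=G*Z_\nu$ with $\nu(a)=F(a)-G(a)$. In particular, every $P_i$ has a zero under some probe.

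Let $\Gamma$ be the countable multiplicative group generated by the $\alpha_i$ and all zeros of all $P_i$ under all probes. Require $\beta_i/\beta_j\notin\Gamma$ for $i\ne j$. The zeros of the second mixture then occupy exactly $k$ cosets of $\Gamma$, with those of $P_i^{(\beta_i)}$ lying in $\beta_i^{-1}\Gamma$.

All zeros of the first mixture lie in $\Gamma$, and hence so do those of $Q_j^{(\alpha_j')}$. So the zeros of $Q_j^{(\beta_j')}$ lie in the single coset $(\alpha_j'/\beta_j')\Gamma$. It follows that $l=k$ and, after renumbering, $Q_i^{(\beta_i')}$ and $P_i^{(\beta_i)}$ have the same zeros under every probe. This gives the identities, and letter probabilities give $\sum\nu_i=0$.

With bounded runs, $P_i^{(\beta_i)}[a](t)$ is a polynomial. Its product with $e^{\nu_i(a)t}$ is $Q_i^{(\beta_i')}[a](t)$, which is at least 1 for $t\ge0$. Hence $\nu_i(a)\ge0$ for all $i$ and $a$, so every $\nu_i$ is zero. □

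## 6. ALGORITHMS

Frequencies in an ergodic sequence can converge arbitrarily slowly, so Theorem 3 does not by itself tell us how closely a candidate should fit the data. We use the random selections instead. At a known polynomial rate, they make the sample resemble an average of mixtures of periodic sources.

Let $\hat P_n(w)$ be the number of occurrences of $w$ in a sample of length $n$, divided by $n$. For a list $D$ of sources and rates, let $P_D$ be its mixture, and put
$$d_n(D)=\sum_{1\le\ell\le\ln n}2^{-\ell}\max_{|w|=\ell}|P_D(w)-\hat P_n(w)|.$$

Let $\mathcal D_r$ consist of the lists in which every rate is at least $1/r$ and every source has $\sigma_a(\{\zeta\})\ge1/r$ for some letter $a$ and some $\zeta$ with $|\zeta-1|\ge1/r$. Lists converge when their lengths are eventually constant and their rates and word probabilities converge. By (4), $\sigma_a(\{\zeta\})$ is upper semicontinuous in the source and $\zeta$ jointly. So $\mathcal D_r$ is compact.

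Let $\mathcal D_{r,n}$ be the finite subset in which all rates are multiples of $1/n$ and each source repeats a word of length at most $n$ with uniform phase.

**Algorithm 1** Separate($S$)

1. Input: a sequence $S$ of length $n$.
2. For $r=1,\dots,n$, test whether some probability vector $\omega$ on $\mathcal D_{r,n}$ satisfies the linear inequalities
$$\tfrac12\sum_D\omega_DP_D(w)\le\hat P_n(w)+\frac1{\ln n}\qquad(1\le|w|\le\ln n).\tag{9}$$
3. At the first successful $r$, return a minimizer of $d_n$ over $\mathcal D_{r,n}$.
4. If no $r$ succeeds, return any list.

**THEOREM 6 (CONSISTENCY).** *Let $S$ be drawn from a mixture $P$ of $k$ ergodic sources, each with a spectral line. Almost surely, Algorithm 1 returns exactly $k$ components for all large $n$. After renumbering, their rates and all their word probabilities converge to the true ones.*

PROOF. Steps 1 and 2 show that almost surely the test succeeds at one fixed $r^*$ for all large $n$. Implied constants may depend on the mixture.

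Let source $i$ have a line at $\zeta_i\ne1$ for the letter $a_i$. Choose integers $m_i=m_i(n)\in[n^{1/8},2n^{1/8}]$ with $\zeta_i^{m_i}\to1$. This is possible because a rotation returns to each neighbourhood of 1 with bounded gaps.

Let $N_t\in\mathbb Z^k$ count the letters taken from each source in the first $t$ steps. Let $D_t$ be the list whose $i$-th source repeats the next $m_i$ unused letters of source $i$ at time $t$. Its rates are the true rates rounded to multiples of $1/n$ with sum 1.

*Step 1: approximating the sample.* We show that almost surely, uniformly over $|w|\le\ln n$,
$$\hat P_n(w)=\frac1n\sum_{t<n}P_{D_t}(w)+O(n^{-1/8}\ln n).\tag{10}$$
Condition on the $k$ source sequences, and let $\mathcal F_t$ be generated by the first $t$ selections. Let $f(v)$ be the probability that the next output is $w$ when the counts are $v$. Let $g(v)$ be the average of $f$ over the box $v+\prod_i\{0,\dots,m_i-1\}$.

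The values $g(N_t)$ and $P_{D_t}(w)$ differ only through rounding and through starting points within $|w|$ of the end of a block. Their difference is therefore $O(n^{-1/8}\ln n)$.

Let $Y_t$ be the indicator that $w$ is output immediately after step $t$, minus $g(N_t)$. Let $p_j$ be the Poisson weights with mean $\sqrt n$. If $j$ has this law, the coordinates of $N_{t+j}-N_t$ are independent Poisson variables with means $\alpha_i\sqrt n$. A unit shift in one coordinate changes their law by $O(n^{-1/4})$ in total variation. Hence, uniformly in $t$,
$$\sum_jp_j\,\mathbb E[Y_{t+j}\mid\mathcal F_t]=O(n^{-1/8}).$$

The indices $j>2\sqrt n$ have negligible total weight. For $j\le2\sqrt n$, the variables $Y_{t+j}-\mathbb E[Y_{t+j}\mid\mathcal F_t]$ are bounded martingale differences along each residue class of $t$ modulo $\lceil3\sqrt n\rceil$. By Azuma's inequality, their average over the $t<n$ in one class exceeds $n^{-1/8}$ in modulus with probability at most $2e^{-cn^{1/4}}$.

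There are polynomially many words, indices and classes, so the Borel–Cantelli lemma applies. Shifting an average over $t<n$ by $j$ changes it by $O(j/n)$. Therefore $\frac1n\sum_{t<n}Y_t=O(n^{-1/8})$, which proves (10).

*Step 2: most $D_t$ have strong lines.* For almost every sequence $x$ of source $i$, the ergodic theorem gives
$$\Big|\frac1m\sum_{j<m}\bar\zeta_i^{\,j}\,1\{x_j=a_i\}\Big|\longrightarrow c_i>0.$$
The limit is the modulus of a nonzero eigenfunction, so it is constant. Choose $m_0$ and events $G_i$ of probability above $1-1/(4k)$ on which this quantity exceeds $c_i/2$ for all $m\ge m_0$.

The times between selections of source $i$ are i.i.d., integrable and independent of that source. By the ergodic theorem, the proportion of times $t<n$ at which its unused sequence lies in $G_i$ tends to $P_i(G_i)$. So eventually at least half the times are good for all $i$.

Let $\xi_i$ be an $m_i$-th root of unity nearest to $\zeta_i$. The choice of $m_i$ gives $\max_{j<m_i}|\xi_i^j-\zeta_i^j|\to0$. By (4), at a good time and for large $n$, the $i$-th source of $D_t$ has a line of mass at least $c_i^2/9$ at $\xi_i$.

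Thus, for a fixed $r^*$ and all large $n$, we have $D_t\in\mathcal D_{r^*,n}$ at every good time. By (10), the empirical distribution of these lists satisfies (9).

*Step 3: convergence.* By Lemma 2, $P$ is ergodic, so almost surely $\hat P_n(w)\to P(w)$ for all $w$. From any subsequence, extract a further one along which the algorithm stops at a fixed $r\le r^*$, the vectors $\omega$ converge weakly to a measure $\omega_\infty$ on $\mathcal D_r$, and the outputs converge to some $D'\in\mathcal D_r$.

By (9), $\bar P=\int P_D\,d\omega_\infty\le2P$. So $P$ is the average of the sources $\bar P$ and $2P-\bar P$. Since $P$ is extreme, $\bar P=P$, and then $P_D=P$ for $\omega_\infty$-almost every $D$.

Every point in the support of $\omega_\infty$ is a limit of points of $\mathcal D_{r,n}$. Hence the minimum of $d_n$ tends to zero, and $P_{D'}=P$. All components of $D'$ are singular, so by Theorem 3 it is the true decomposition. □

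## 7. CONCLUSIONS AND FUTURE WORKS

Separating independent processes requires neither disjoint alphabets nor a finite-state model. For an open and dense set of ergodic sources, one mixed sequence determines how many sources there are, how fast they run and how they behave. Theorem 1 shows that some hypothesis on the sources is necessary.

Two questions remain. Algorithm 1 takes at least exponential time and we prove no convergence rate, so it would be useful to find broad classes that can be separated efficiently. We also do not know whether the first part of Theorem 3 holds for all nonconstant ergodic sources of entropy zero.

## 8. REFERENCES

[1] H. T. Lam, J. Kiseleva, M. Pechenizkiy, T. Calders: Decomposing a sequence into independent subsequences using compression algorithms.

[2] H. Mannila, D. Rusakov: Decomposition of event sequences into independent components. SDM 2001.

[3] T. Batu, S. Guha, S. Kannan: Inferring mixtures of Markov chains. COLT 2004.

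[4] G. Seroussi, W. Szpankowski, M. J. Weinberger: Deinterleaving finite memory processes via penalized maximum likelihood. IEEE Trans. Inf. Theory 2012. arXiv:1108.5212.

[5] J. Pinsolle, O. Goudet, C. Enderli, S. Lamprier, J.-K. Hao: Deinterleaving of discrete renewal process mixtures with application to electronic support measures. arXiv:2402.09166.

[6] N. Landwehr: Modeling interleaved hidden processes. ICML 2008.

[7] A. Minot, Y. M. Lu: Separation of interleaved Markov chains. Asilomar Conference 2014.

[8] J. Bao, M. Zhu, Y. Li, S. Wang: Representation and de-interleaving of mixtures of hidden Markov processes. arXiv:2406.00416.

[9] D. Ryabko: Independence clustering (without a matrix). NIPS 2017. arXiv:1703.06700.

[10] P. Comon: Independent component analysis, a new concept? Signal Processing 1994.

[11] D.-T. Pham, J.-F. Cardoso: Blind separation of instantaneous mixtures of nonstationary sources. IEEE Trans. Signal Process. 2001.

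[12] C. Reutenauer: Free Lie Algebras. Oxford University Press, 1993.

[13] J. Berstel, L. Boasson: Shuffle factorization is unique. Theoret. Comput. Sci. 2002.

[14] Yu. V. Linnik, I. V. Ostrovskii: Decomposition of Random Variables and Vectors. American Mathematical Society, 1977.

[15] W. Rudin: Real and Complex Analysis, third edition. McGraw-Hill, 1987. Chapter 17.

[16] R. P. Boas: Entire Functions. Academic Press, 1954. Chapters 1, 2 and 5.
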